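# Representative Ranking at Every Depth: Tight Bounds on the Price of Justified Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Justified representation (JR) has been proposed as a constraint on the $k$ comments that a platform highlights. Revel et al. (2025) showed that it costs little in any additive quality score when users form a few homogeneous groups. Readers, however, stop at different depths. We ask how far these guarantees extend to a single ranking in which every prefix satisfies JR.

We first construct profiles on which JR costs a factor of at most $1+\varepsilon$ at every set size and for every additive score, yet every JR ranking loses a factor $\Omega(\varepsilon k)$ in diverse approval at depth $k$. We then show that guarantees obtained from small justifying sets have a sharp threshold. If such sets certify a price $P<2$ at every size, the worst-case price of the best ranking is $\Theta((2-P)^{-2})$. At $P=2$ it is unbounded. Finally, when users are partitioned into $\gamma\ge2$ cohesive groups, the worst-case price at each depth $k\ge\gamma^3$ is exactly $k/(k-L(\gamma))$, where $L(\gamma)=\max\{\gamma,\,2\gamma-\lfloor\sqrt{4\gamma+1}\rfloor\}$. The known bound $k/(k-\gamma)$ therefore extends to rankings if and only if $\gamma\le4$.

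## 1. Introduction

A comment section can support deliberation only if the comments that people see are worth reading and reflect the range of views among participants. Revel et al. (2025) formalize these two aims as an optimization problem. The platform chooses $k$ comments to maximize a score, such as civility or approval across political groups, subject to *justified representation* (JR; Aziz et al., 2017). The factor lost through the constraint is the *price of JR*. They prove that it is at most $k/(k-\gamma)$ when users form $\gamma$ cohesive groups, prove a similar bound for Mallows mixtures, and observe prices close to one on real discussions.

These results concern a set of known size. A feed is an ordered list, and one reader sees five comments where another sees fifty. To give both the same guarantee, every prefix must satisfy JR. Revel et al. leave the ranking setting to future work, noting that it is unclear how to incorporate a score.

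Rankings that satisfy JR at every depth always exist, and one might expect them to be cheap whenever JR is cheap at each size separately. The obstacle is that the cheap solutions need not be nested. Comments that represent users in a short feed may be useless in a longer one, where they still occupy positions. We determine how much this matters. Our contributions are as follows.

1. **A separation between sets and rankings.** JR can be almost free for every set size and every additive score, while every JR ranking has price linear in the depth for maximin diverse approval (§4). Linear growth is the worst possible for this score.
2. **A sharp threshold.** The clustered bounds of Revel et al. come from small *justifying sets*, which satisfy the JR requirement before all $k$ positions are filled. If justifying sets of size at most $\beta k$ exist for all $k$, the worst-case price of ranking is bounded if and only if $\beta<1/2$. As $\beta\to1/2$ it grows as $\Theta((1-2\beta)^{-2})$ (§5).
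3. **The exact price for cohesive groups.** With $\gamma$ cohesive groups, a set reserves $\gamma$ positions for representation. In the worst case a ranking must reserve exactly $L(\gamma)=2\gamma-2\sqrt\gamma+O(1)$ of its top $k$ positions, for $k\ge\gamma^3$. The Mallows bound extends to any one prescribed depth of a JR ranking, with at most twice as many reserved positions (§6).

## 2. Related work

The price of JR for utilitarian welfare is $\Theta(\sqrt k)$ (Lackner & Skowron, 2020; Elkind et al., 2022). Bredereck et al. (2019) introduced justifying sets. Elkind et al. (2023) studied their size and used the unfilled positions to pursue other objectives. Revel et al. (2025), the closest work to ours, apply this approach to arbitrary additive scores and clustered populations. All of these results fix the number of selected items.

Skowron et al. (2017) initiated the study of proportional rankings from approval ballots, and Israel & Brill (2024) consider a dynamic version. These works measure how well groups are represented and do not optimize an external score. Nestedness is known to conflict with some other axioms. For ranked ballots it is incompatible with Rank-JR (Aziz et al., 2024). For approval ballots, a recent preprint shows that prefixes cannot always satisfy both JR and Pareto optimality (*Efficient and Proportional Approval Ranking*, 2026). Our question is quantitative: given that JR is cheap for sets on a profile, how expensive can it be for rankings? To our knowledge, no earlier work bounds this gap.

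We borrow several ideas. Our grid example develops Example 2 of Elkind et al. (2023), in which one candidate cutting across many groups removes all of their claims. Creating a candidate for every subset of a pool of voters is a common device in lower bounds (see, e.g., Dong et al., 2025). Acquiring a solution for size $2k$ ahead of time is the doubling idea of incremental optimization (Chrobak et al., 2008; Lin et al., 2010). Unlike in size-competitive incremental problems, our prefixes may never exceed their budget.

## 3. Problem Setting

### 3.1 Model and Scoring Rules

There are $n$ users and $m$ comments, and each user approves a subset of the comments. The *mass* of a set of users is its size divided by $n$. A group is *cohesive* if its members approve a common comment.

A scoring rule $f$ gives each comment a nonnegative score, and $f(S)=\sum_{i\in S}f(i)$. We write $\mathrm{OPT}_k$ for the total score of the $k$ best comments. The rule is *approval dependent* if comments that nobody approves have score zero. One example is *maximin diverse approval*, $f_{\mathrm{DA}}$. Given a partition of the users into groups, it scores a comment by its lowest approval rate in any group.

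### 3.2 Justified Representation

A set $S$ *covers* a user who approves at least one of its comments. The *gain* of a comment with respect to $S$ is the mass of the users who approve it and are not covered by $S$.

**Definition 1 (Justifying set).** For a real number $k>0$, a set $S$ is *$k$-justifying* if every comment has gain less than $1/k$ with respect to $S$. A *JR set of size $k$* is a $k$-justifying set of exactly $k$ comments.

Earlier papers call such sets $n/k$-justifying. Supersets of a $k$-justifying set are $k'$-justifying for all $k'\le k$.

**Definition 2 (JR ranking).** An ordering of all comments is a *JR ranking* if, for every $k\le m$, the set $T_k$ of its first $k$ comments is $k$-justifying.

The GreedyCC order, which repeatedly appends a comment of largest gain, is a JR ranking (Aziz et al., 2017).

### 3.3 The Price of Justified Representation

**Definition 3 (Price).** The *set price* at size $k$ is $\mathrm{OPT}_k$ divided by the largest score of a JR set of size $k$. The *price of a ranking at depth $k$* is $\mathrm{OPT}_k/f(T_k)$. We read $0/0$ as $1$ and $x/0$ as $\infty$ for $x>0$.

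A $k$-justifying set of size $s<k$ can be completed with the best $k-s$ comments. It therefore *certifies* a set price of at most $k/(k-s)$ for every scoring rule. The analogue for rankings needs nested sets. All proofs appear in Appendix A.

**Lemma 1.** *Let $R_1\subseteq R_2\subseteq\cdots$ be sets of comments such that $R_k$ is $k$-justifying. Suppose that $|R_k|\le s(k)$, where $s(0)=0$ and $s(k)-s(k-1)\in\{0,1\}$. Then, for every scoring rule, some JR ranking has price at most $k/(k-s(k))$ at every depth $k$ with $s(k)<k$.*

## 4. The General Price of JR Rankings

For approval-dependent rules, the worst-case set price is $k$ (Revel et al., 2025, Theorem 1). The same upper bound holds for rankings.

**Proposition 1.** *For every profile and every approval-dependent scoring rule, some JR ranking has price at most $k$ at every depth $k$.*

The two worst cases agree, but on a single profile sets and rankings can lie at opposite ends of this range.

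**Theorem 1.** *For every $\varepsilon\in(0,1]$ and every integer $k\ge1+1/\varepsilon$, there is a profile, with users divided into two groups, such that:*

*(a) the set price is at most $1+\varepsilon$ at every size and for every scoring rule;*

*(b) under $f_{\mathrm{DA}}$, every JR ranking has price at least $\varepsilon k/5$ at depth $k$.*

The users form a grid. Each row approves a partisan comment, and some columns approve bridging comments. Showing bridging comments postpones the claims of the rows, but by fewer positions than those comments occupy once there are more than a few of them. A ranking that starts with many bridging comments therefore has no room for the rows when their claims fall due. Consequently, measuring a low price separately for each $k$ does not establish that a good representative feed exists.

## 5. The Price of JR Rankings with Small Justifying Sets

The low prices in Theorem 1 are not certified by small justifying sets. We next ask whether certified prices carry over to rankings. They do, provided that they are below two.

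**Theorem 2.** *Let $0\le\beta<1/2$ and let $k_0$ be a positive integer. Suppose that for every integer $k\ge k_0$ there is a $k$-justifying set of size at most $\beta k$. Then, for every scoring rule, some JR ranking has price at most*
$$\frac{4}{(1-2\beta)^2}-1$$
*at every depth $k\ge k_0$.*

The proof follows GreedyCC unless it needs almost all of the first $K$ positions for some $K$. In that case, nearly all users belong to disjoint groups of mass about $1/K$, so few claims arise much before depth $K$. This leaves room to install a $2K$-justifying set first.

Our main construction shows that both the threshold and the exponent are optimal.

**Theorem 3.** *There are absolute constants $c_0>0$ and $\beta_0<1/2$ with the following property. For every $\beta\in[\beta_0,1/2)$ and every $k_0$, there are a profile, a scoring rule with values in $\{0,1\}$, and a depth $k^*\ge k_0$ such that:*

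*(a) for every integer $k\ge1$, there is a $k$-justifying set of size at most $\beta k$;*

*(b) every JR ranking has price at least $c_0/(1-2\beta)^2$ at depth $k^*$.*

These profiles also satisfy (a) with $\beta=1/2$. Substituting $P=1/(1-\beta)$ in the two theorems gives the threshold.

**Corollary 1.** *Consider the profiles in which justifying sets certify a set price of at most $P$ for every $k$. Take the worst case, over these profiles and all scoring rules, of the best JR ranking's largest price at any depth. This value is $\Theta((2-P)^{-2})$ for $1\le P<2$, and it is unbounded for $P\ge2$.*

## 6. The Price of JR Rankings in a Clustered Setting

### 6.1 Cohesive Groups

Suppose that the users are partitioned into $\gamma$ cohesive groups. One comment per group covers everyone, which gives the set price $k/(k-\gamma)$ of Revel et al. (2025, Theorem 2). Listing these comments first need not give a JR ranking, because a coalition drawn from the groups still waiting may have an earlier claim. Define
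$$L(\gamma)=\max\Big\{\gamma,\;2\gamma-\big\lfloor\sqrt{4\gamma+1}\big\rfloor\Big\}.$$
For $\gamma=1,\dots,9$, its values are $1,2,3,4,6,7,9,11,12$.

**Theorem 4.** *Suppose that the users are partitioned into $\gamma$ cohesive groups.*

*(a) For every scoring rule, some JR ranking has price at most $k/(k-L(\gamma))$ at every depth $k>L(\gamma)$.*

*(b) For every $\gamma\ge2$ and $k\ge\gamma^3$, there is such a profile in which every JR ranking has price at least $k/(k-L(\gamma))$ at depth $k$, under $f_{\mathrm{DA}}$ for these groups.*

With at most four groups, the guarantee for sets therefore holds at all depths of a single ranking. From five groups onward it fails, and the number of reserved positions asymptotically doubles.

### 6.2 Groups with Low Dispersion

The argument for Theorem 4(a) tolerates a few users who belong to no group.

**Proposition 2.** *Let $2q<k\le m$, and suppose that some set of at most $q$ comments leaves fewer than $n/k$ users uncovered. Then, for every scoring rule, some JR ranking has price at most $k/(k-2q)$ at depth $k$.*

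For example, suppose that each user approves the top $\tau$ comments of a ranking drawn from a mixture of $\gamma$ Mallows models, with $1\le\tau<m$ and largest dispersion $\phi\in(0,1)$. In proving their Theorem 3, Revel et al. (2025) show that a set as in Proposition 2 exists with probability at least $1-\delta$ for
$$q=\gamma\left\lceil \log\frac k\delta\Big/\log\frac{1-\phi^m}{\phi^\tau(1-\phi^{m-\tau})}\right\rceil .$$
When $2q<k$, their set price $k/(k-q)$ thus becomes a price of at most $k/(k-2q)$ at depth $k$ of a JR ranking.

## 7. Discussion

Whether a low price of JR survives the passage from sets to rankings depends on why it is low. A low price alone gives no constant bound. A price certified by justifying sets gives one exactly when it is below two. A price explained by cohesive groups survives with at most twice as many reserved positions.

**Limitations.** Our lower bounds are worst-case constructions, and we have not tested how often similar structures occur in real discussions. Theorems 3 and 4(b) use very many comments, although Theorem 1 uses only $O(k/\varepsilon)$. The score in Theorem 3 is not approval dependent and should be thought of as a content classifier. The upper bounds start from small justifying sets, and finding a smallest one is NP-hard (Elkind et al., 2023).

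**Future work.** We have not determined the exact price for cohesive groups at depths $\gamma<k<\gamma^3$. We also do not know whether the factor two in Proposition 2 is necessary for Mallows mixtures.

## A. Proofs

### A.1 Proof of Lemma 1

Make two lists of all comments. The first begins with $R_1$, continues with $R_2\setminus R_1$, and so on, and is completed arbitrarily. The second is sorted by decreasing score. If $s(k)>s(k-1)$, fill position $k$ with the earliest unplaced comment of the first list. Otherwise use the earliest unplaced comment of the second list.

By induction, $T_k$ contains the first $s(k)$ comments of the first list and the first $k-s(k)$ of the second. Hence $T_k\supseteq R_k$, and $f(T_k)\ge\frac{k-s(k)}k\mathrm{OPT}_k$. ∎

### A.2 Proof of Proposition 1

If all scores are zero, the GreedyCC order suffices. Otherwise a best comment is approved by someone. Place it first, and then repeatedly append a comment of largest gain. Clearly $f(T_k)\ge\mathrm{OPT}_k/k$.

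Suppose that some comment has gain at least $1/k$ with respect to $T_k$. Then each comment in positions $2,\dots,k$ had gain at least $1/k$ when it was placed. This gives $k$ disjoint sets of users of mass at least $1/k$, none containing a supporter of the first comment, which is impossible. ∎

### A.3 Proof of Theorem 1

Let $h=\lceil4/\varepsilon\rceil\le5/\varepsilon$, $K=h(k-1)$ and $W=(h+1)k$. Then $K<W$ and $k/K\le2/h\le\varepsilon/2$.

The users form a grid with $K$ rows and $W$ columns. Each row has a comment approved by exactly that row. Each of the first $k$ columns has a comment approved by exactly that column. Thus $m=K+k$. Split the rows into two nonempty groups. Under $f_{\mathrm{DA}}$, row comments score $0$ and column comments score $1/W$.

If a set contains exactly $r$ column comments, each row comment missing from it has gain $(W-r)/(WK)$. Expanding both sides verifies that
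$$(W-r)(K-1+r)-WK=(r-h-1)(k-r).\tag{1}$$

**(a)** Fix a scoring rule and a size $j$, and let $F\ge\mathrm{OPT}_j$ be the total score of all comments.

- If $j<K$, every comment is approved by a mass less than $1/j$, so the price is $1$. The price is also $1$ if $j=m$.
- If $K\le j\le m-2$, take all column comments and the best $j-k$ row comments. By (1) with $r=k$, each missing row has gain $1/(m-1)<1/j$, so this is a JR set. Its score is at least $(1-k/K)F\ge F/(1+\varepsilon)$.
- If $j=m-1$, take all row comments and the best $k-1$ column comments. This set covers everyone, and its score is at least $(1-1/k)F\ge F/(1+\varepsilon)$.

**(b)** In a JR ranking, let $r\le k$ be the number of column comments that precede the last row comment. The prefix just before that row comment has length $K-1+r$, so JR requires
$$\frac{W-r}{WK}<\frac1{K-1+r}.$$
By (1), this forces $r\le h$. The last row comment is in position $K+r>k$, so $T_k$ contains at most $h$ column comments. The price at depth $k$ is at least $k/h\ge\varepsilon k/5$. ∎

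### A.4 Proof of Theorem 2

Put $\varepsilon=1-2\beta\in(0,1]$ and $\eta=\varepsilon^2/(4-\varepsilon^2)$, and note that $3\eta\le\varepsilon$. We construct nested $k$-justifying sets $R_k$ with
$$|R_k|\le k\ \text{ for all }k,\qquad |R_k|\le(1-\eta)k\ \text{ for }k\ge k_0.\tag{2}$$
Lemma 1 then applies with $s(k)=\min\{k,\lfloor(1-\eta)\max(k,k_0)\rfloor\}$. It gives price at most $1/\eta=4/\varepsilon^2-1$ at all depths $k\ge k_0$.

For real $t>0$, let $C_t$ consist of the comments that have gain at least $1/t$ when GreedyCC selects them. Greedy gains are nonincreasing, so these sets are nested and $C_t$ is $t$-justifying. Also $|C_t|\le t$. If the choice $R_k=C_k$ satisfies (2), we are done.

Otherwise, let $K\ge k_0$ be the least integer with $|C_K|>(1-\eta)K$. Let $u$ be the mass not covered by $C_K$, and let $t=(1-\varepsilon/2)K$. Summing the greedy gains gives
$$\frac{|C_K|}{K}+|C_t|\Big(\frac1t-\frac1K\Big)+u\le1.$$
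Since $1/t-1/K=\varepsilon/(2t)$, it follows that
$$u<\eta,\qquad |C_t|<\frac{2\eta t}{\varepsilon},\qquad |C_K|\le K(1-u).$$
Let $J$ be a $2K$-justifying set with $|J|\le2\beta K=(1-\varepsilon)K$, and define
$$R_k=\begin{cases}C_k,&k\le t,\\ C_t\cup J,&t<k\le2K,\\ C_k\cup J,&k>2K.\end{cases}$$
These sets are nested, and $R_k$ is $k$-justifying.

For $k\le t$, (2) holds by the minimality of $K$. For $t<k\le2K$,
$$|R_k|\le t\Big(\frac{2\eta}{\varepsilon}+\frac{1-\varepsilon}{1-\varepsilon/2}\Big)=(1-\eta)t\le(1-\eta)k.$$
For $k>2K$, we have $|C_k|\le|C_K|+ku\le K+(k-K)\eta$. Hence
$$|R_k|\le(2-\varepsilon-\eta)K+\eta k\le\Big(1-\frac\varepsilon2+\frac\eta2\Big)k\le(1-\eta)k.\qquad∎$$

### A.5 Proof of Theorem 3

It suffices to treat $\beta=1/2-\varepsilon$, where $\varepsilon=1/D$ and $D$ is a sufficiently large multiple of $6$. Rounding $\beta$ down to such a value changes $1-2\beta$ by a factor of at most two. Let $K\ge2k_0$ be a multiple of $D^2$, so that $1/K\le\varepsilon^2$. All constants hidden in $O(\cdot)$ are absolute.

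In this proof we multiply masses and gains by $K$, and call the rescaled masses *weights*. The population has weight $K$. A set is $\kappa K$-justifying exactly when all rescaled gains are less than $1/\kappa$. Every weight below is rational, so the profile can be realized with finitely many users.

**The profile.** Set
$$a=120\varepsilon,\qquad \varphi=210a\varepsilon=O(\varepsilon^2),\qquad c=1-40\varepsilon,\qquad w=\tfrac12+2\varepsilon,$$
$$u=1-cw=\tfrac12+18\varepsilon+O(\varepsilon^2),\qquad v=(1-10\varepsilon)u=\tfrac12+13\varepsilon+O(\varepsilon^2).$$

Divide the users into $(1-\varphi)KD$ *cells*. Of these, $40\varepsilon KD$ have type $X$, another $30\varepsilon KD$ have type $Y$, and the rest have type $H$. Every cell has a *body* of weight $1/D$. Every cell of type $X$ or $Y$ also has a *flag* of weight $3a/D$, disjoint from its body. The flags have total weight $\varphi K$, so the weights sum to $K$.

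There are $cK$ *column* comments with disjoint sets of supporters. Each is approved by a fraction $w/K$ of every body and a fraction $1/(cK)$ of every flag, so it has weight $w+O(\varepsilon^2)$. Together the columns cover every flag and all but a fraction $u$ of every body. We call the part of a body outside all columns its *core*.

For every choice of cells as in the table, there is one further comment.

| Kind | Supporters | Weight |
|---|---|---|
| plain | the bodies of $D$ cells of $H$ | $1$ |
| early | the bodies of $2D/3$ cells of $H$, and the bodies and flags of $D/3$ cells of $X\cup Y$ | $1+a$ |
| joint | the bodies of $D/2+1$ cells of $X$ and $D/2-1$ cells of $Y$ | $1$ |
| late | the cores of $D-10$ cells of $X$ | $v$ |

Finally, there are $3K$ *silent* comments that nobody approves. They have score $1$, and all other comments have score $0$.

Write $w'=w+a/c$, so that $w'=\frac12+122\varepsilon+O(\varepsilon^2)$. With respect to a set of $rK$ columns, plain and joint comments have gain $1-rw$. Early comments have gain $1+a-rw'\ge1-rw$, and late comments have gain $v$.

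**(a) Small justifying sets.** Write $k=\kappa K$. There are four cases.

*Case 1: $\kappa<1/u$.* Take $rK=\min\{\lfloor\beta k\rfloor,cK\}$ columns. Columns and late comments have weight less than $u$, so it suffices to check the early comments. If $r=c$, their gain is $u<1/\kappa$. Otherwise $r\ge\beta\kappa-1/K$, and maximizing a quadratic in $\kappa$ gives
$$\kappa(1+a-rw')\le\kappa\Big(1+a+\frac1K-\beta w'\kappa\Big)\le\frac{(1+a+1/K)^2}{4\beta w'}=\frac{1+240\varepsilon+O(\varepsilon^2)}{1+242\varepsilon+O(\varepsilon^2)}<1.$$

*Case 2: $1/u\le\kappa<1/v$.* Cover the cells of $Y$ with disjoint early comments, and the remaining cells of $H$ with disjoint plain comments. This uses $(1-\varphi-40\varepsilon)K$ comments, which is at most $\beta k$ because $\beta/u=1-38\varepsilon+O(\varepsilon^2)$. Only cells of $X$ remain uncovered. The gains are $O(\varepsilon)$ for columns, at most $1/3+a$ for early comments, $1/2+\varepsilon$ for joint comments, and $v$ for late comments. All are at most $v<1/\kappa$.

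*Case 3: $1/v\le\kappa<1/\beta$.* Cover $X$ and $H$ in the same way. This uses $(1-\varphi-30\varepsilon)K$ comments, which is at most $\beta k$ because $\beta/v=1-28\varepsilon+O(\varepsilon^2)$. Only cells of $Y$ remain uncovered. Joint comments have gain $\beta<1/\kappa$, and all other gains are at most $1/3+a<\beta$.

*Case 4: $\kappa\ge1/\beta$.* Cover everyone with $(1-\varphi)K\le\beta k$ disjoint early and plain comments.

**(b) Every JR ranking is expensive.** Fix a JR ranking. A prefix *touches* a cell if it contains a comment from the table built from that cell. Each comment touches at most $D$ cells, and users in untouched cells can be covered only by columns. A type is *exhausted* if fewer than $D$ of its cells are untouched.

Let $t$ be the first depth at which $H$ and at least one of $X,Y$ are exhausted. Let $rK$ be the number of columns in $T_t$. In $T_{t-1}$, some plain or joint comment is built entirely from untouched cells, and it has gain at least $1-rw$. By JR,
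$$t<1+\frac{K}{1-rw}\le1+\frac Ku.\tag{3}$$
Put $x=30\varepsilon$ if $X$ is exhausted in $T_t$, and $x=40\varepsilon$ otherwise. Counting columns and touched cells gives $t\ge(r+1-\varphi-x)K-2$. Together with (3), this yields $(1+r-x)(1-rw)\le1+O(\varepsilon^2)$, which expands to
$$r(1-r)\le x(2-r)+4\varepsilon r(1+r)+O(\varepsilon^2).\tag{4}$$
In particular, $\min\{r,1-r\}=O(\varepsilon)$.

*Step 1: the ranking uses few columns.* Suppose that $r\ge1/2$. Then (4) gives
$$1-r\le x+8\varepsilon+O(\varepsilon^2).$$
Since $1-r\ge1-c=40\varepsilon$, we must have $x=40\varepsilon$. Hence $Y$ is exhausted in $T_t$, and $r\ge1-48\varepsilon-O(\varepsilon^2)$.

Consider the depth $k=\lceil K/v\rceil=(2-52\varepsilon+O(\varepsilon^2))K$. We have $k\le m$, and $t\le k$ by (3). Type $X$ must be exhausted in $T_k$, since otherwise some late comment has gain $v\ge K/k$. So $T_k$ exhausts all three types and contains at least $rK$ columns. It follows that
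$$k\ge(r+1-\varphi)K-3\ge(2-48\varepsilon-O(\varepsilon^2))K,$$
a contradiction. Therefore $r<1/2$, and (4) gives
$$r\le2x+O(\varepsilon^2)\le80\varepsilon+O(\varepsilon^2).\tag{5}$$

*Step 2: $T_t$ touches almost every cell.* Suppose that at least $D$ cells of $X\cup Y$ are untouched in $T_t$. Let $t'\le t$ be the first depth at which $H$ is exhausted. Counting the cells of $H$ gives
$$(t'-1)/K\ge1-70\varepsilon-O(\varepsilon^2).$$
In $T_{t'-1}$, some early comment is built entirely from untouched cells. By (5), its gain is at least
$$1+a-rw'\ge1+80\varepsilon-O(\varepsilon^2).$$
The product of these two lower bounds exceeds $1$, contradicting JR at depth $t'-1$. Hence $T_t$ touches all but fewer than $2D$ cells.

*Step 3: few silent comments fit.* Let $k^*=(1-\varphi)K-2$, so that $k^*\ge K/2\ge k_0$. By Step 2, $T_t$ contains at least $k^*$ comments from the table in addition to its $rK$ columns. In particular, $t\ge k^*$.

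By (5), $(1+r)(1-rw)=1+r(1-w-rw)\ge1$, so (3) gives $t\le1+(1+r)K$. Thus $T_t$, and hence $T_{k^*}$, contains at most $\varphi K+3$ silent comments. Since $\mathrm{OPT}_{k^*}=k^*$, the price at depth $k^*$ is at least
$$\frac{K/2}{\varphi K+3}=\Omega(\varepsilon^{-2}).\qquad∎$$

### A.6 Proof of Theorem 4

Write $L=L(\gamma)$, $d=2\gamma-L=\min\{\gamma,\lfloor\sqrt{4\gamma+1}\rfloor\}$, and $b=L-\gamma=\gamma-d$.

**(a)** The function $L$ is nondecreasing, so we may assume that $\gamma$ is the least number of comments that cover all users. For each group, fix a comment approved by all its members. Let
$$Q=\lfloor L^2/4\rfloor=\gamma b+\lfloor d^2/4\rfloor\le\gamma(b+1).\tag{6}$$
Equality in (6) means that $\lfloor d^2/4\rfloor=\gamma\ge d$, which requires $d\ge4$.

Start with $R=\emptyset$ and all groups *open*. In each round $j=1,\dots,L$, do the following.

1. If $j>b$, close an open group with the largest uncovered mass, and add its comment to $R$.
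2. While some comment has gain at least $1/j$, add it to $R$. Call each such addition a *repair*.

Let $R_j$ be the set at the end of round $j$, which is $j$-justifying. In round $L$ the last group is closed, so everyone is covered and no repair occurs.

We claim that there are at most $b$ repairs in total. During rounds $j<L$, let $\nu$ be the uncovered mass divided by the number of open groups. Initially $\nu=1/\gamma$. All uncovered users lie in open groups, so closing the group with the largest uncovered mass does not increase $\nu$. During the repairs of round $j$, exactly $\min\{\gamma,L-j\}$ groups are open. Each repair therefore lowers $\nu$ by at least
$$\frac1{j(L-j)}\ge\frac1Q.$$
By (6), there are at most $Q/\gamma\le b+1$ repairs.

Suppose that there are exactly $b+1$. Then all these inequalities are tight. Thus $d\ge4$, the last repair brings $\nu$ to zero, and it occurs in a round $j$ with $j(L-j)=Q$. For this round, $j\le\lceil L/2\rceil\le\gamma-2$. At that moment $R$ covers everyone, and
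$$|R|\le\max\{j-b,0\}+b+1=\max\{j,b\}+1\le\gamma-1.$$
This contradicts the minimality of $\gamma$ and proves the claim.

For $j>b$, the claim gives $|R_j|\le(j-b)+b=j$. For $j\le b$, every comment of $R_j$ had gain at least $1/j$ when it was added, so again $|R_j|\le j$. Set $R_j=R_L$ for $j>L$, and apply Lemma 1 with $s(k)=\min\{k,L\}$.

**(b)** Take $\gamma$ groups of equal size, each with a *group comment* approved by exactly its members. Split each group into a private part of mass $p$ and a public part of mass $z$, where
$$p=\frac1{\gamma(\gamma b+1)},\qquad z=\frac1\gamma-p=\frac b{\gamma b+1}.$$
As $b\le\gamma-2$, we have $p>1/\gamma^3\ge1/k$. Choose $n$ so that $p-1/n\ge1/k$ and all masses used here correspond to whole numbers of users.

Select one user from each private part. As in the tight example of Revel et al. (2025), add $k$ *bridging comments*, each approved by exactly these $\gamma$ users.

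If $b\ge1$, put $\ell=\lfloor(L-1)/2\rfloor$, so that $b\le\ell<\gamma$. For every set of public users that has mass $1/\ell$ and misses at least one group, add a *decoy* approved by exactly that set.

Under $f_{\mathrm{DA}}$, the bridging comments have the same positive score, and all other comments score zero. Every group contains a mass of at least $1/k$ that approves only its group comment. Hence $T_k$ contains all $\gamma$ group comments in any JR ranking. It remains to show that $T_k$ also contains at least $b$ decoys, since it then has at most $k-L$ bridging comments.

We may assume that $b\ge1$. Then $d=\lfloor\sqrt{4\gamma+1}\rfloor$, so $(d+1)^2>4\gamma+1$. Squares are $0$ or $1$ modulo $4$, so in fact $(d+1)^2\ge4\gamma+4$. Therefore
$$\ell(L-1-\ell)=\Big\lfloor\frac{(L-1)^2}4\Big\rfloor=\gamma(b-1)+\Big\lfloor\frac{(d+1)^2}4\Big\rfloor\ge\gamma b+1.\tag{7}$$

Suppose that $T_\ell$ contains $y\le b-1$ decoys. It then contains at most $\ell-y$ group comments. Choose $\gamma-\ell+y$ groups whose comments are absent. Since $y<\ell$, this choice omits at least one group. The uncovered public mass in the chosen groups is at least
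$$(\gamma-\ell+y)z-\frac y\ell.$$
Because $z\le1/\gamma\le1/\ell$, this expression is nonincreasing in $y$. By (7), it is therefore at least
$$(L-1-\ell)z-\frac{b-1}\ell\ge\frac{(\gamma b+1)z-(b-1)}\ell=\frac1\ell.$$
So some decoy has gain $1/\ell$ with respect to $T_\ell$, which violates JR. Thus $T_\ell\subseteq T_k$ contains at least $b$ decoys. ∎

### A.7 Proof of Proposition 2

Assign each covered user to one of the given comments that they approve. This gives $q$ cohesive groups, some possibly empty. Call the remaining users *outliers*. Their total mass is less than $1/k$.

Run the procedure of Appendix A.6(a) with $\gamma=b=q$ and $L=2q$, leaving the outliers out of the definition of $\nu$. Initially $\nu\le1/q$, and closing a group does not increase $\nu$. A repair in round $j<2q$ that newly covers outliers of mass $o$ lowers $\nu$ by at least
$$\frac{1/j-o}{2q-j}\ge\frac{1-ko}{q^2}.$$
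No repair occurs in round $2q$, since only outliers can remain uncovered. Summing over all $y$ repairs gives $y-k\sum o\le q$. As $k\sum o<1$, we obtain $y\le q$. As before, $|R_j|\le j$ for all $j\le2q$.

Continue with rounds $j>2q$, performing only repairs. None occurs up to round $k$. For $j>k$, each repair in rounds $k+1,\dots,j$ covers outliers of mass at least $1/j$. There are thus fewer than $j/k\le j-k+1$ such repairs. Lemma 1 applies with
$$s(j)=\min\{j,2q\}+\max\{j-k,0\},$$
and $s(k)=2q$. ∎
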